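\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Admissibility of fitted trends as estimators of the drift\\
of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous Gaussian process with known covariance is observed on $[0,T]$
with an unknown drift, and a trend from a $p$-dimensional linear space is
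fitted by maximum likelihood. We give a necessary and sufficient condition,
the divergence of an explicit series, for the fitted trend to be admissible
under the integrated quadratic risk, when the drift ranges over the whole
Cameron--Martin space. It is always admissible for $p\le2$ and never for
$p\ge5$. Contrary to the finite-dimensional rule of Stein and Cohen, it can be
admissible for $p=3$ and $p=4$. A line through the origin fitted to
$d$-dimensional fractional Brownian motion with Hurst parameter $H$ is
admissible if and only if $d\le2$, or $d=3$ and $H\ge\frac14$, or $d=4$ and
$H>\frac12$.
\end{abstract}

\section{Introduction}

Let $B^H$ be a fractional Brownian motion (fBm) on $[0,T]$ with values in
$\R^d$ and known Hurst parameter $H\in(0,1)$. Its coordinates are independent
centered Gaussian processes with covariance
\[
\cC(s,t)=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).
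\]
We observe $X=B^H+\theta$, where the drift $\theta$ is an unknown element of
the Cameron--Martin space $\cH$ of the noise, and we write $P_\theta$ for the
law of $X$. An estimator $\delta$ is any measurable function of the whole path
with values in $L^2=L^2([0,T];\R^d)$. Its risk is
\begin{equation}\label{risk}
\cR(\theta,\delta)=E_\theta\int_0^T|\delta_t-\theta_t|^2dt .
\end{equation}
An estimator dominates $\delta$ if its risk is at most that of $\delta$ for
every $\theta\in\cH$, and is smaller for some $\theta$. If no estimator
dominates $\delta$, then $\delta$ is admissible.

The likelihood is almost surely unbounded on any infinite-dimensional subspace
of $\cH$. It has a unique maximizer $\hth$ on a subspace $V$ of finite
dimension $p\ge1$, and we call $\hth$ the fitted trend. The standard example is
the space of lines $t\mapsto t\mu$, $\mu\in\R^d$, for which $\hth$ was computed
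in \cite{NVV}; see \cite{AB} for other trends. This paper determines when
$\hth$ is admissible. The true drift is \emph{not} assumed to belong to $V$.

For a normal mean in $\R^p$, the maximum likelihood estimator is admissible
exactly when $p\le2$ \cite{Stein,JS}. The same rule therefore holds for $\hth$
if the drift is known to lie in $V$. Cohen \cite{Cohen} found all admissible
linear estimators of a finite-dimensional normal mean. By his theorem, the
projection on a $p$-dimensional subspace is admissible exactly when $p\le2$,
even if the mean may lie outside that subspace. By a lemma of Shinozaki (see
\cite{Rao}), the answer is the same for all positive definite quadratic losses.
Mandelbaum \cite{Man} extended Cohen's theorem, with the same bound $2$, to
Gaussian processes. His theorem is the closest to ours, but his loss is the
squared norm of $\cH$ instead of the one in \eqref{risk}.

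For the risk \eqref{risk}, the work on Stein's phenomenon has concentrated on
improving the observed path $X$ itself. Estimators dominating $X$ were given by
Berger and Wolpert \cite{BW} and, through Malliavin calculus, by Privault and
R\'eveillac \cite{PR}; Sobolev risks are treated in \cite{MPT}. Es-Sebaiy,
Ouassou and Ouknine \cite{EOO}, whose model is our starting point, obtained
James--Stein type estimators dominating $X$ for fBm with $d\ge3$ and
$H<\frac12$.

These results suggest that $\hth$ should be inadmissible as soon as $p\ge3$.
We show that this is false, and we find the correct criterion for an arbitrary
continuous Gaussian noise. Let $x\mapsto v_x$ be a linear isometry of $\R^p$
onto $V\subset\cH$, let $V^\perp$ be the orthogonal complement of $V$ in $\cH$,
and let $\|\cdot\|$ be the norm of $L^2$. For integers $j,n\ge0$ put
\begin{equation}\label{kN}
k_j(x)=\inf_{h\in V^\perp}\left\{\|v_x-h\|^2+4^{-j}\|h\|_\cH^2\right\},
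\qquad
N_n(x)=\Big(\sum_{j=0}^n\big(2^jk_j(x)\big)^{2/3}\Big)^{3/4}.
\end{equation}
Thus $k_j$ measures how well a trend can be imitated in $L^2$ by drifts which
have no effect on the law of $\hth$. It is a squared $K$-functional in the sense
of real interpolation \cite{BL}, and $N_n$ is a norm on $\R^p$. Our main result
is that $\hth$ is admissible if and only if
\begin{equation}\label{test}
\sum_{n\ge0}2^{(4-p)n/2}\,\vol\{x\in\R^p:N_n(x)\le1\}=\infty .
\end{equation}

Section 2 reduces the problem to a sequence model. In Section 3 we prove that
\eqref{test} implies admissibility, using the method of Blyth \cite{Blyth} with
mixtures of Gaussian priors which are not carried by $V$.

In Section 4 we assume that the series converges and construct an estimator
whose risk is strictly smaller than that of $\hth$ at every drift. It shrinks
the fitted trend and, at the same time, puts back a data-dependent part of the
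residual $X-\hth$. In the simplest case this leads to the inequality
$\Delta\psi+c\psi^2\le0$, which Johnstone \cite{John} met in the estimation of
loss and which accounts for the appearance of dimension five.

In Section 5 we evaluate the series for fBm. If each coordinate is fitted by a
polynomial of degree at most $m$ vanishing at $0$, so that $p=md$, the answer is
the following.
\begin{center}
\begin{tabular}{l|l}
degree and dimension & $\hth$ is admissible\\ \hline
$md\le2$ & for every $H$\\
$(m,d)=(1,3)$ & if and only if $H\ge1/4$\\
$(m,d)=(1,4),\ (2,2),\ (3,1)$ & if and only if $H>1/2$\\
all other cases & for no $H$
\end{tabular}
\end{center}
We also treat the interpolation of finitely many observations. Finally, we show
that the direct analogue of Brown's recurrence criterion \cite{Brown} fails for
the risk \eqref{risk}.

\section{Preliminaries}

In Sections 2--4 the noise is any centered Gaussian process on $[0,T]$ with
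continuous paths in $\R^d$. We write $\langle\cdot,\cdot\rangle$ for the scalar
product of $L^2$ and $|\cdot|$ for the Euclidean norm. The constants in
$\lesssim$ and $\asymp$ may depend on the noise and on $V$, but not on $\theta$,
on the indices $j,n$, or on the points at which functions are evaluated.
Symmetric matrices are compared as quadratic forms.

We use the following standard facts \cite[Chapter 2]{Bog}. The inclusion
$\iota:\cH\to L^2$ is injective and compact. To each $h\in\cH$ corresponds a
Paley--Wiener integral $X(h)$, and $X(\iota^*f)=\langle f,X\rangle$ for
$f\in L^2$. Under $P_\theta$ the variables $X(h)$ are jointly Gaussian, with
means $\langle h,\theta\rangle_\cH$ and covariances $\langle h,h'\rangle_\cH$.
The laws $P_\theta$ are equivalent, and
\begin{equation}\label{CM}
\frac{dP_\theta}{dP_0}=\exp\left(X(\theta)-\tfrac12\|\theta\|_\cH^2\right).
\end{equation}
Hence $\hth=v_Z$, where $Z\in\R^p$ is defined by $x\cdot Z=X(v_x)$.

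Let $\Pi^\perp$ be the projection of $\cH$ on $V^\perp$. The compact operator
$\iota\Pi^\perp\iota^*$ is the covariance of the residual $X-\hth$. Choose an
orthonormal basis $(e_i)$ of $L^2$ made of its eigenvectors, with eigenvalues
$\sigma_i^2$, $\sigma_i\ge0$. The vectors $h_i=\Pi^\perp\iota^*e_i/\sigma_i$,
for $\sigma_i>0$, are orthonormal. They form a basis of $V^\perp$ because
$\iota$ is injective. Define $a_i\in\R^p$ by $a_i\cdot x=\langle v_x,e_i\rangle$,
put $Y_i=X(h_i)$, and write $\theta=v_\mu+\sum_i\eta_ih_i$. Under $P_\theta$ the
variables
\[
Z\sim N(\mu,I_p),\qquad Y_i\sim N(\eta_i,1)
\]
are independent. Since $\iota^*e_i=v_{a_i}+\sigma_ih_i$,
\begin{equation}\label{coord}
\langle\hth,e_i\rangle=a_i\cdot Z,\qquad
\langle X-\hth,e_i\rangle=\sigma_iY_i,\qquad
\langle\theta,e_i\rangle=a_i\cdot\mu+\sigma_i\eta_i .
\end{equation}
Here and below, a term with a factor $\sigma_i=0$ is read as zero. Up to null
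sets, every estimator is a function of $(Z,Y)$. Minimizing in \eqref{kN} one
coordinate at a time gives
\begin{equation}\label{kspec}
k_j(x)=\sum_i\frac{(a_i\cdot x)^2}{1+4^j\sigma_i^2}.
\end{equation}
In particular, $k_j$ is a positive definite quadratic form and
$4^{-j}k_0\le k_j\le k_{j-1}$ for $j\ge1$.

Let $\bar\sigma=\max(1,\sup_i\sigma_i)$. For a given level $n\ge0$, split the
indices into the blocks
\[
\mathcal I_j=\{i:2^{-j-1}\bar\sigma<\sigma_i\le2^{-j}\bar\sigma\}\quad(0\le j<n),
\qquad
\mathcal I_n=\{i:\sigma_i\le2^{-n}\bar\sigma\},
\]
and put $A_j=\sum_{i\in\mathcal I_j}a_ia_i^\top$. All blocks but the last are
finite. The dependence of the blocks on $n$ is omitted from the notation.

\begin{lemma}\label{blocks}
There are positive definite matrices $\Sigma_n$, $n\ge0$, such that
$\Sigma_n\le\Sigma_{n+1}\lesssim\Sigma_n$ and
\begin{equation}\label{Sigma}
x^\top\Sigma_nx\asymp2^nN_n(x)^2\asymp
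2^n\Big(\sum_{j=0}^n\big(2^jx^\top A_jx\big)^{2/3}\Big)^{3/2}.
\end{equation}
If $D_n=(\det\Sigma_n)^{-1/2}$, then \eqref{test} is equivalent to
$\sum_n4^nD_n=\infty$.
\end{lemma}

\begin{proof}
For $j\le n$, formula \eqref{kspec} gives
\[
x^\top A_jx\le(1+\bar\sigma^2)k_j(x),\qquad
2^jk_j(x)\le4\sum_{l=0}^n2^{-|j-l|}\,2^lx^\top A_lx .
\]
Raise these inequalities to the power $2/3$, use the subadditivity of this
power, and sum over $j$. This proves the second equivalence in \eqref{Sigma}.

By John's ellipsoid theorem there are positive definite matrices $\Sigma_n'$
with $x^\top\Sigma'_nx\asymp2^nN_n(x)^2$. Since $N_n\le N_{n+1}\lesssim N_n$,
the matrices $\Sigma_n=\sum_{l\le n}\Sigma_l'$ have the required properties.
Finally, $\vol\{N_n\le1\}\asymp2^{np/2}D_n$.
\end{proof}

\section{Admissibility of the maximum likelihood estimator}

Let $\gamma$ be the law of $Y$ under $P_0$ and let $\nu(dz,dy)=dz\,\gamma(dy)$.
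This is the marginal measure of $(Z,Y)$ for the flat prior on $V$, whose
generalized Bayes estimator is $\hth$. We approximate that prior by finite
measures. For a constant $\kappa>0$, chosen in the next lemma, put
\[
W_n=\kappa\Sigma_n^{-1},\qquad |z|_n^2=z^\top W_nz .
\]
Note that $|z|_n$ is nonincreasing in $n$.

\begin{lemma}\label{priors}
If $\kappa$ is small enough, then for every $n$ there is a positive multiple
$\pi_n$ of a Gaussian probability on a finite-dimensional subspace of $\cH$
with the following properties. The measure $\int P_\theta\,\pi_n(d\theta)$ has a
density $F_n(z,y)$ with respect to $\nu$, and
\begin{equation}\label{lower}
F_n(z,y)\ge\exp\left(-\tfrac58|z|_n^2\right).
\end{equation}
If $\hth+b_n$ is the posterior mean of $\theta$ under $\pi_n$, then for every $z$
\begin{equation}\label{upper}
\Big(\int\|b_n\|^2F_n^2\,d\gamma\Big)^{1/2}
\lesssim2^{-n}(1+|z|_n)\exp\left(-\tfrac5{12}|z|_n^2\right).
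\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. Until $\kappa$ is chosen, no constant depends on it. Let
$t_j=\tr(W_nA_j)$. Each column $w$ of $W_n^{1/2}$ satisfies
$w^\top\Sigma_nw=\kappa$, and $t_j$ is the sum of $w^\top A_jw$ over these
columns. By \eqref{Sigma}, there is a constant $C_0$ such that
\[
\sum_{j=0}^n(2^{j+n}t_j/\kappa)^{2/3}\le C_0 .
\]
Put $\alpha_j=(5C_0)^{-1}(2^{j+n}t_j/\kappa)^{2/3}$. Then
\begin{equation}\label{alpha}
\sum_{j=0}^n\alpha_j\le\tfrac15,\qquad
t_j=(5C_0)^{3/2}\kappa\,2^{-j-n}\alpha_j^{3/2}.
\end{equation}
If $\alpha_j=0$, then $a_i=0$ on $\mathcal I_j$, and we leave this block out of
the sums below. Define
\begin{equation}\label{zeta}
U_j=\sum_{i\in\mathcal I_j}\frac{y_i}{\sigma_i}\,a_i\quad(j<n),\qquad
\zeta_n=z-\sum_{j<n}U_j,\qquad
Q=\sum_{j<n}\frac{|U_j|_n^2}{\alpha_j},
\end{equation}
and
\[
F_n=\exp\left(-\tfrac12|\zeta_n|_n^2+\tfrac12Q\right).
\]
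By the Cauchy--Schwarz inequality, $|\sum_{j<n}U_j|_n^2\le Q/5$. Therefore
\begin{equation}\label{sandwich}
\tfrac56|z|_n^2-Q\le|\zeta_n|_n^2\le\tfrac54|z|_n^2+Q .
\end{equation}
This gives \eqref{lower}, and also
\begin{equation}\label{Fup}
F_n\le\exp\left(-\tfrac5{12}|z|_n^2+Q\right).
\end{equation}
We have $\int|U_j|_n^2d\gamma\le4^{j+1}t_j$, so \eqref{alpha} yields
\[
\int Q\,d\gamma\lesssim\kappa\sum_{j<n}2^{j-n}\alpha_j^{1/2}\lesssim\kappa .
\]
Fix $\kappa$, independently of $n$, so that $\int Q\,d\gamma\le\frac1{16}$ and
$W_0\le\frac45I_p$. The eigenvalues $\lambda_l$ of the nonnegative quadratic
form $Q$ then have sum at most $\frac1{16}$, whence
\begin{equation}\label{expQ}
\int e^{4Q}d\gamma=\prod_l(1-8\lambda_l)^{-1/2}\le\sqrt2 .
\end{equation}

We next check that $F_n$ comes from a prior. It depends only on $z$ and on the
finite vector $y'=(y_i)_{i\notin\mathcal I_n}$. In these variables, the Lebesgue
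density of $F_n\nu$ is a multiple of
\[
\exp\left(-\tfrac12\left[\,|\zeta_n|_n^2-Q+|y'|^2\right]\right).
\]
This function is integrable by \eqref{Fup} and \eqref{expQ}, so the quadratic
form in brackets is positive definite. By \eqref{sandwich} and the choice of
$\kappa$, the form is at most $|z|^2+|y'|^2$. We thus have a multiple of a
Gaussian density whose covariance $S$ satisfies $S\ge I$. Let $\pi_n$ be the
same multiple of the law under which
$(\mu,(\eta_i)_{i\notin\mathcal I_n})\sim N(0,S-I)$ and the other $\eta_i$
vanish. Its marginal measure is $F_n\nu$.

Differentiating the marginal density shows that the posterior means of $\mu$ and
$\eta_i$ are $z+\nabla_z\log F_n$ and $\partial_{y_i}\log F_n$. By \eqref{coord},
\begin{equation}\label{Di}
\langle b_n,e_i\rangle=\mathsf D_i\log F_n,\qquad
\mathsf D_i=a_i\cdot\nabla_z+\sigma_i\partial_{y_i}.
\end{equation}
The variable $\zeta_n$ was chosen so that $\mathsf D_i\zeta_n=0$ for
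$i\notin\mathcal I_n$. Hence
\[
\langle b_n,e_i\rangle=\alpha_j^{-1}a_i^\top W_nU_j\quad(i\in\mathcal I_j,\ j<n),
\qquad
\langle b_n,e_i\rangle=-a_i^\top W_n\zeta_n\quad(i\in\mathcal I_n).
\]
Since $\sum_{i\in\mathcal I_j}(a_i^\top W_nu)^2\le t_j|u|_n^2$ for every
$u\in\R^p$,
\[
\|b_n\|^2\le t_n|\zeta_n|_n^2+\sum_{j<n}\alpha_j^{-2}t_j|U_j|_n^2 .
\]
By \eqref{alpha}, $t_n\lesssim4^{-n}$, and the $\gamma$-integral of the last sum
is at most $\sum_j4^{j+1}\alpha_j^{-2}t_j^2\lesssim4^{-n}\sum_j\alpha_j$.
Together with \eqref{sandwich}, this shows that
$\|b_n\|^2\lesssim4^{-n}(|z|_n^2+Q')$, where $Q'$ is a nonnegative quadratic form
in $y'$ with $\int Q'd\gamma\le1$. Such a form satisfies $\int Q'^2d\gamma\le3$.
Now \eqref{upper} follows from \eqref{Fup}, \eqref{expQ} and the Cauchy--Schwarz
inequality.
\end{proof}

In the critical cases the priors $\pi_n$ have to be mixed over many levels.

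\begin{theorem}\label{adm}
Assume \eqref{test}. If $\cR(\theta,\delta)\le\cR(\theta,\hth)$ for all
$\theta\in\cH$, then $\delta=\hth$ almost surely. In particular, $\hth$ is
admissible.
\end{theorem}

\begin{proof}
Fix an integer $K\ge0$ and, for $0\le n\le K$, put
\[
\Lambda_K=\sum_{l=0}^K4^lD_l,\qquad
u_n=\frac1{\Lambda_K}\sum_{l=n}^K4^lD_l,\qquad
c_n=u_n^2-u_{n+1}^2\le\frac{2u_n4^nD_n}{\Lambda_K},
\]
with $u_{K+1}=0$. The prior $\pi=\sum_{n\le K}c_n\pi_n$ has marginal density
$F=\sum c_nF_n$ and posterior mean $\hth+b$, where $b=\sum c_nF_nb_n/F$. By
\eqref{lower}, for each $n\le K$,
\begin{equation}\label{Flow}
F\ge\sum_{l=n}^Kc_l\,e^{-\frac58|z|_l^2}\ge u_n^2\,e^{-\frac58|z|_n^2}.
\end{equation}
We have $\|b\|\sqrt F\le\sum_nc_n\|b_n\|F_n/\sqrt F$. In the $n$th term we use
\eqref{Flow} with the same $n$. Since $\frac5{12}-\frac5{16}>\frac1{10}$,
Minkowski's inequality and \eqref{upper} give
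\[
\Big(\int\|b\|^2F\,d\gamma\Big)^{1/2}
\lesssim\frac1{\Lambda_K}\sum_{n\le K}2^nD_n\,e^{-|z|_n^2/10},
\]
with a constant independent of $K$. Square this inequality and integrate in $z$.
For a pair $n\le l$, bound $e^{-|z|_l^2/10}$ by $1$ and use
$\int e^{-|z|_n^2/10}dz\asymp D_n^{-1}$. We obtain
\begin{equation}\label{regret}
\int\|b\|^2F\,d\nu\lesssim\frac1{\Lambda_K^2}\sum_{n\le l\le K}2^{n+l}D_l
\le\frac2{\Lambda_K}.
\end{equation}

Write $\delta=\hth+g$. The integral of $\cR(\cdot,\hth)$ against $\pi$ is finite,
hence so are that of $\cR(\cdot,\delta)$ and $\int\|g\|^2F\,d\nu$. Integrating
the risk difference against $\pi$ gives
\[
\int\big(\|g\|^2-2\langle g,b\rangle\big)F\,d\nu\le0,
\qquad\text{and so}\qquad
\int\|g\|^2F\,d\nu\le4\int\|b\|^2F\,d\nu .
\]
By \eqref{regret} and the case $n=0$ of \eqref{Flow},
\[
\int\|g\|^2e^{-\frac58|z|_0^2}\,d\nu\lesssim\frac1{\Lambda_K}.
\]
Lemma \ref{blocks} shows that $\Lambda_K\to\infty$. Thus $g=0$ $\nu$-almost
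everywhere, and $\nu$ is equivalent to the law of $(Z,Y)$ under every $P_\theta$.
\end{proof}

\section{Superefficient estimators}

We now look for an estimator $\hth+g$ for which the risk difference
\begin{equation}\label{diff}
\cR(\theta,\hth+g)-\cR(\theta,\hth)
=E_\theta\|g\|^2+2E_\theta\langle g,\hth-\theta\rangle
\end{equation}
is negative. If $g$ is a function of $Z$ alone, as in the James--Stein
estimator, then \eqref{diff} contains the term
$-2\langle E_\theta g,\Pi^\perp\theta\rangle$. This term is linear in $\eta$ and
in general unbounded. The next lemma cancels it by means of the residual.

\begin{lemma}\label{correction}
For every $n$ there are a symmetric matrix $\Gamma_n$ with
$\Sigma_n\le\Gamma_n\lesssim\Sigma_n$ and a function $r_n=r_n(\theta)$ with
$0\le r_n\lesssim2^{n/2}\|\theta\|_\cH$ such that the following holds. To every
nonnegative $\psi\in C_c^2(\R^p)$ one can associate an $L^2$-valued statistic
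$\cG_n\psi$ satisfying, for all $\theta\in\cH$,
\begin{align}
E_\theta\langle\cG_n\psi,\hth-\theta\rangle
&\le E_\theta\left[\tr\big(\Gamma_n\nabla^2\psi(Z)\big)-r_n^2\psi(Z)\right],
\label{lin}\\
E_\theta\left[\|\cG_n\psi\|^2\mid Z\right]
&\lesssim4^n\left(|\Sigma_n^{1/2}\nabla\psi(Z)|^2+(1+r_n^2)\psi(Z)^2\right).
\label{quad}
\end{align}
The constant in \eqref{quad} does not depend on $\psi$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the projection of $L^2$ on the closed span of
$\{e_i:i\in\mathcal I_j\}$, so that $\|\Pi_jv_x\|^2=x^\top A_jx$. Let $\xi$ be a
column of $\Sigma_n^{1/2}$. By \eqref{Sigma},
\[
|\xi\cdot x|\le|\Sigma_n^{1/2}x|\lesssim
2^{n/2}\Big(\sum_{j=0}^n\big(2^{j/2}\|\Pi_jv_x\|\big)^{4/3}\Big)^{3/4}.
\]
The Hahn--Banach theorem and the duality between $\ell^{4/3}$ and $\ell^4$
provide $f_j\in\Pi_jL^2$, $0\le j\le n$, such that
\begin{equation}\label{beta}
\xi\cdot x=\sum_j\langle f_j,v_x\rangle,\qquad
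\sum_j\beta_j^4\lesssim4^n,\quad\text{where }\beta_j=2^{-j/2}\|f_j\| .
\end{equation}
Define $\xi_j\in\R^p$ by $\xi_j\cdot x=\langle f_j,v_x\rangle$. Then
$\sum_j\xi_j=\xi$. H\"older's inequality and \eqref{Sigma} give
\begin{equation}\label{xi}
\sum_j|\xi_j\cdot x|\lesssim|\Sigma_n^{1/2}x| .
\end{equation}
Put $R_j=\langle f_j,X-\hth\rangle$ and $\rho_j=E_\theta R_j$. By \eqref{coord},
the variables $Z,R_0,\dots,R_n$ are independent, and
\begin{equation}\label{Rj}
\langle f_j,\hth-\theta\rangle=\xi_j\cdot(Z-\mu)-\rho_j,\qquad
\Var R_j\lesssim2^{-j}\beta_j^2,\qquad
\rho_j^2\lesssim2^{-j}\beta_j^2\|\theta\|_\cH^2 .
\end{equation}
Since $\beta_j^2\lesssim2^n$, we have
$\sum_j\rho_j^2\lesssim2^n\|\theta\|_\cH^2$. Consider the triangular sum
\[
g^\xi=2\sum_{0\le j\le l\le n}
\Big(\big(\xi_j\cdot\nabla\psi(Z)\big)f_l+\psi(Z)R_lf_j\Big).
\]
By \eqref{Rj} and Gaussian integration by parts in $Z$,
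\begin{align*}
E_\theta\big[(\xi_j\cdot\nabla\psi)\langle f_l,\hth-\theta\rangle\big]
&=E_\theta\big[\xi_j^\top\nabla^2\psi\,\xi_l-\rho_l\,\xi_j\cdot\nabla\psi\big],\\
E_\theta\big[\psi R_l\langle f_j,\hth-\theta\rangle\big]
&=E_\theta\big[\rho_l\,\xi_j\cdot\nabla\psi-\rho_j\rho_l\psi\big].
\end{align*}
The terms which are linear in $\rho$ cancel. With
$\Gamma^\xi=\xi\xi^\top+\sum_j\xi_j\xi_j^\top$, we get
\begin{equation}\label{linxi}
E_\theta\langle g^\xi,\hth-\theta\rangle
=E_\theta\tr(\Gamma^\xi\nabla^2\psi)
-\Big(\Big(\sum_j\rho_j\Big)^2+\sum_j\rho_j^2\Big)E_\theta\psi .
\end{equation}

The $f_j$ are orthogonal and $\|f_j\|^2=2^j\beta_j^2$. Hence, by \eqref{xi} and
\eqref{Rj},
\[
E_\theta\big[\|g^\xi\|^2\mid Z\big]\lesssim
|\Sigma_n^{1/2}\nabla\psi|^2\sum_l2^l\beta_l^2
+\psi^2\sum_{j\le l}2^{j-l}\beta_j^2\beta_l^2
+\psi^2\sum_j2^j\beta_j^2\Big(\sum_{l\ge j}\rho_l\Big)^2 .
\]
By \eqref{beta}, the first sum is $\lesssim4^n$, and the second is at most
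$2\sum_j\beta_j^4\lesssim4^n$. The third is
$\lesssim2^n\sum_j2^j(n-j+1)\sum_l\rho_l^2\lesssim4^n\sum_l\rho_l^2$.

Finally, let $\cG_n\psi$, $\Gamma_n$ and $r_n^2$ be the sums of $g^\xi$,
$\Gamma^\xi$ and $\sum_j\rho_j^2$ over the $p$ columns $\xi$. Then \eqref{lin}
follows from \eqref{linxi}, and \eqref{quad} from the last estimates. The bounds
on $\Gamma_n$ follow from $\sum_\xi\xi\xi^\top=\Sigma_n$ and \eqref{xi}.
\end{proof}

It remains to choose functions $\psi_n$ for which the second-order terms in
\eqref{lin} telescope.

\begin{theorem}\label{inadm}
Assume that the series in \eqref{test} converges. Then there is an estimator
$\delta$ such that $\cR(\theta,\delta)<\cR(\theta,\hth)$ for every
$\theta\in\cH$.
\end{theorem}

\begin{proof}
For a positive definite matrix $S$, consider the Barenblatt type profiles
\[
\phi_S(z)=\frac{(1-z^\top S^{-1}z)_+^2}{\sqrt{\det S}},\qquad
\chi_S(z)=\frac{(1-z^\top S^{-1}z)_+^3}{12\sqrt{\det S}} .
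\]
Then $\chi_S\in C^2_c(\R^p)$. Direct differentiation gives, for $\Gamma\ge0$ and
$u\ge0$,
\begin{equation}\label{heat}
\nabla\chi_S(z)=-\tfrac12\phi_S(z)S^{-1}z,\qquad
\frac{d}{du}\phi_{S+u\Gamma}=\tr\big(\Gamma\nabla^2\chi_{S+u\Gamma}\big).
\end{equation}
Let $S_0=\Sigma_0$ and $S_{n+1}=S_n+\Gamma_n$. Lemmas \ref{blocks} and
\ref{correction} give $S_{n+1}\ge\Sigma_n$, $S_n\gtrsim\Sigma_n$ and
$S_{n+1}\lesssim S_n$. Put
\[
\phi_n=\phi_{S_n},\qquad\psi_n=\int_0^1\chi_{S_n+u\Gamma_n}\,du .
\]
If $S_n\le S\le S_{n+1}$, then $\chi_S\le\phi_S\lesssim\phi_{n+1}$, and
$|\Sigma_n^{1/2}S^{-1}z|\lesssim1$ on the support of $\phi_S$. By \eqref{heat},
\begin{equation}\label{psi}
\tr(\Gamma_n\nabla^2\psi_n)=\phi_{n+1}-\phi_n,\qquad
\psi_n+|\Sigma_n^{1/2}\nabla\psi_n|\lesssim\phi_{n+1}\le D_n .
\end{equation}

Let $\varepsilon_n=2^n\sum_{l\ge n}2^lD_l$. By assumption,
$\sum_n\varepsilon_n\le2\sum_l4^lD_l<\infty$. The weights
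$\lambda_n=1+\sum_{l<n}\varepsilon_l$ are therefore bounded. Define
\[
g=\sum_{n\ge0}\lambda_n\,\cG_n\psi_n .
\]
By \eqref{quad}, \eqref{psi} and the bound on $r_n$,
\[
\big(E_\theta\|\cG_n\psi_n\|^2\big)^{1/2}\lesssim4^nD_n(1+\|\theta\|_\cH).
\]
So the series converges almost surely, and in mean square under every
$P_\theta$. Set
\[
J(\theta)=E_\theta\sum_{n\ge0}\big(\varepsilon_n\phi_{n+1}(Z)+r_n^2\psi_n(Z)\big),
\]
and note that $0<J(\theta)<\infty$. Since $\phi_n\to0$ uniformly, summation by
parts gives
$\sum_n\lambda_n(\phi_{n+1}-\phi_n)=-\phi_0-\sum_n\varepsilon_n\phi_{n+1}$. By
\eqref{lin} and $\lambda_n\ge1$,
\[
E_\theta\langle g,\hth-\theta\rangle\le-J(\theta).
\]
On the other hand, the conditional Minkowski inequality, \eqref{quad} and
\eqref{psi} give
\begin{align*}
E_\theta\big[\|g\|^2\mid Z\big]
&\lesssim\Big(\sum_n2^n\phi_{n+1}\Big)^2+\Big(\sum_n2^nr_n\psi_n\Big)^2\\
&\le2\sum_n\varepsilon_n\phi_{n+1}+\Big(\sum_n4^n\psi_n\Big)\sum_nr_n^2\psi_n .
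\end{align*}
As $\sum_n4^n\psi_n\lesssim\sum_n4^nD_n<\infty$, we have
$E_\theta\|g\|^2\le CJ(\theta)$ for a constant $C$ independent of $\theta$. By
\eqref{diff}, the estimator $\delta=\hth+g/C$ satisfies
\[
\cR(\theta,\delta)-\cR(\theta,\hth)\le-J(\theta)/C<0.\qedhere
\]
\end{proof}

Theorems \ref{adm} and \ref{inadm} together give the main result.

\begin{theorem}\label{main}
Let the noise be a continuous centered Gaussian process on $[0,T]$, and let
$V\subset\cH$ have finite dimension $p\ge1$. The maximum likelihood estimator
$\hth$ over $V$ is admissible for the risk \eqref{risk} and the parameter space
$\cH$ if and only if \eqref{test} holds. The same is true when the parameter
space is any dense subset of $\cH$.
\end{theorem}

\begin{proof}
Only the last assertion needs a proof. By \eqref{CM} and Fatou's lemma, every
risk function is lower semicontinuous on $\cH$. The function
$\cR(\theta,\hth)=\sum_i|a_i|^2+\|\Pi^\perp\theta\|^2$ is continuous. So an
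inequality $\cR(\cdot,\delta)\le\cR(\cdot,\hth)$ extends from a dense subset to
$\cH$, and Theorem \ref{adm} applies. The inequality of Theorem \ref{inadm} is
strict at every point, so it gives domination on any nonempty subset.
\end{proof}

In particular, for fBm one may restrict the drifts to those with a square
integrable derivative, as is done in \cite{EOO}.

\begin{corollary}\label{universal}
In the setting of Theorem \ref{main}, $\hth$ is admissible if $p\le2$ and
inadmissible if $p\ge5$.
\end{corollary}

\begin{proof}
We have $|x|\lesssim N_0(x)\le N_n(x)\lesssim2^{n/2}|x|$. Up to constants, the
$n$th term of \eqref{test} thus lies between $2^{(2-p)n}$ and $2^{(4-p)n/2}$.
\end{proof}

If $\cH$ is finite-dimensional, then $V^\perp$ is closed in $L^2$ and
$k_j(x)\asymp|x|^2$. In that case \eqref{test} reduces to Cohen's condition
$p\le2$.

\begin{example}
For $p\ge5$ the mechanism of Lemma \ref{correction} can be seen in closed form.
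Take standard Brownian motion in $\R^d$, $d\ge5$, with $T=1$, and let $V$ be the
space of lines through the origin. Then $Z=X_1$ and $\hth_t=tX_1$. The vector
$R=3\int_0^1sX_s\,ds-X_1$ is independent of $Z$ and has law
$N(\rho,\frac15I_d)$ for some $\rho=\rho(\theta)$. Let
\[
\delta_t=t\left(X_1+\frac{R}{1+|X_1|^2}-\frac{2X_1}{(1+|X_1|^2)^2}\right).
\]
This is $\hth_t+3t(\nabla\psi(Z)+\psi(Z)R)$ with $\psi(z)=1/(3+3|z|^2)$.
Integration by parts gives
\[
\cR(\theta,\delta)-\cR(\theta,\hth)
=E_\theta\left[3|\nabla\psi+\psi\rho|^2+\tfrac35d\,\psi^2+2\Delta\psi
-2\psi|\rho|^2\right].
\]
Since $|\nabla\psi|\le\psi\le\frac13$ and $\Delta\psi\le-6(d-4)\psi^2$, this is at
most $\big(6+\frac35d-12(d-4)\big)E_\theta\psi^2$, which is negative.
\end{example}

\section{Application to fractional Brownian motion}

We first put the criterion in a more convenient form. Let
$\ell=(\ell_1,\dots,\ell_p)$ be any basis of the space of functionals
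$\langle v,\cdot\rangle_\cH$, $v\in V$. In \eqref{kN} and \eqref{test} we may
replace $k_j$ by
\begin{equation}\label{ktilde}
\tilde k_j(x)=\inf\left\{\|\theta\|^2+4^{-j}\|\theta\|_\cH^2:
\theta\in\cH,\ \ell(\theta)=x\right\}.
\end{equation}
Indeed, if $\ell(v_x)=x$, then
$\tilde k_j(x)=k_j(x)+4^{-j}|x|^2\asymp k_j(x)$. A change of basis multiplies
all the volumes by the same constant. Note that $\tilde k_j^{1/2}$ is a norm and
that $\tilde k_j(x)\lesssim|x|^2$.

From now on the noise is $B^H$. In our examples $V$ is a product of $d$ copies
of a space of scalar functions, so that $\tilde k_j$ is a sum over the
coordinates. It suffices to estimate it for $d=1$ and large $j$. The relevant
time scale is
\[
\tau=\tau_j=4^{-j/(2H+1)},
\]
and we assume $\tau\le T/2$.

\begin{lemma}\label{fbm}
Let $d=1$.
\begin{enumerate}
\item[i)] Every $\theta\in\cH$ satisfies
$\sup_t|\theta_t|\le\tau^{-1/2}\big(\|\theta\|+2^{-j}\|\theta\|_\cH\big)$.
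\item[ii)] Let $\varphi\in C_c^\infty(\R)$ and $\theta_t=\varphi((t-t_0)/\tau)$.
If $\theta_0=0$, then $\theta\in\cH$ and
$\|\theta\|^2+4^{-j}\|\theta\|_\cH^2\le C\tau$, where $C$ depends only on
$\varphi$ and $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The reproducing property gives $|\theta_t-\theta_s|\le|t-s|^H\|\theta\|_\cH$.
Average over $s$ in an interval of length $\tau$ containing $t$, and use
$\tau^{H+1/2}=2^{-j}$. This proves i).

For ii), recall that $\cC(s,t)$ is a constant multiple of
$\int(e^{isu}-1)(e^{-itu}-1)|u|^{-1-2H}du$. If $\mathcal F\theta$ is the Fourier
transform of $\theta$ on $\R$, then
$2\pi\theta_t=\int(e^{itu}-1)\mathcal F\theta(u)\,du$. Hence $\theta\in\cH$ and
\[
\|\theta\|_\cH^2\lesssim\int|\mathcal F\theta(u)|^2|u|^{1+2H}du
=\tau^{-2H}\int|\mathcal F\varphi(u)|^2|u|^{1+2H}du .
\]
Since $\|\theta\|^2\le\tau\int\varphi^2$, the assertion follows.
\end{proof}

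To treat polynomial trends, put $\alpha=\frac12-H$ and $w(s)=(s(T-s))^\alpha$.
For a polynomial $q$ define
\[
\ell_q(\theta)=\int_0^Tw(s)q(s)\,d\theta_s .
\]
If $H<\frac12$, this means $-\int_0^T(wq)'\theta\,ds$, where $(wq)'\in L^1$. If
$H\ge\frac12$, it means $\int_0^Twq\,\theta'ds$. In that case $w\in L^2$, and
$\theta\mapsto\theta'$ is bounded from $\cH=I_{0^+}^{H+1/2}(L^2)$ to $L^2$
\cite{DU}. In both cases $\ell_q$ is continuous on $\cH$. The next lemma is a
classical identity; the case $m=1$ is in \cite{NVV}.

\begin{lemma}\label{poly}
Let $d=1$ and let $V$ be the space of polynomials of degree at most $m$ which
vanish at $0$. Then $V\subset\cH$, and the functionals
$\langle v,\cdot\rangle_\cH$, $v\in V$, are the $\ell_q$ with $\deg q<m$.
\end{lemma}

\begin{proof}
This is clear for $H=\frac12$, so let $\alpha\ne0$. The element of $\cH$ which
represents $\ell_q$ is
\[
t\mapsto\ell_q(\cC(\cdot,t))
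=H\int_0^Tw(s)q(s)\left(s^{2H-1}-\sgn(s-t)|s-t|^{2H-1}\right)ds .
\]
For $0<t<T$, the function $\Phi(u)=q(u)(1-T/u)^\alpha(1-t/u)^{-2\alpha}$ is
holomorphic outside $[0,T]$, and its singularities at $0,t,T$ have exponents
greater than $-1$. Its jump across $(0,T)$ at the point $s$ is
\[
2i\sin(\pi\alpha)\,w(s)q(s)\sgn(s-t)|s-t|^{2H-1}.
\]
By Cauchy's theorem, the integral of the jump is a constant multiple of the
coefficient of $u^{-1}$ in the expansion of $\Phi$ at infinity. This coefficient
is a polynomial in $t$ of degree at most $\deg q+1$. Since the elements of $\cH$
are continuous and vanish at $0$, the representer of $\ell_q$ belongs to $V$
when $\deg q<m$. If $\ell_q=0$, testing on $C_c^\infty(0,T)$ shows that $wq$ is
constant, so $q=0$. The representers therefore fill the $m$-dimensional space
$V$.
\end{proof}

\begin{theorem}\label{polythm}
Let the noise be a $d$-dimensional fBm with $H\in(0,1)$. Let $V$ be the space of
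$\R^d$-valued polynomials of degree at most $m$, $m\ge1$, which vanish at $0$.
Then $\hth$ is admissible for the risk \eqref{risk} and the parameter space
$\cH$ if and only if one of the following holds:
\begin{enumerate}
\item[i)] $md\le2$;
\item[ii)] $(m,d)=(1,3)$ and $H\ge\frac14$;
\item[iii)] $(m,d)\in\{(1,4),(2,2),(3,1)\}$ and $H>\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with $d=1$. Choose a basis $q_1,\dots,q_m$ of the polynomials of degree
less than $m$, and an integer $m'$, as follows.
\begin{itemize}
\item If $H\ne\frac12$ and $m\ge2$, let $m'=2$, $q_1(s)=s$, $q_2(s)=T-s$, and let
the other $q_r$ vanish at $0$ and $T$.
\item If $H=\frac12$ or $m=1$, let $m'=1$, $q_1=1$, and let the other $q_r$
vanish at $T$.
\end{itemize}
Use $\ell_r=\ell_{q_r}$ in \eqref{ktilde}, and write
$x=(x',x'')\in\R^{m'}\times\R^{m-m'}$. We claim that
\begin{equation}\label{kest}
|x''|^2\lesssim\tilde k_j(x)\lesssim\tau^{2H}|x'|^2+|x''|^2,
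\qquad\text{and}\qquad
\tilde k_j(x)\gtrsim\tau^{2H}|x'|^2\quad\text{if }H\le\tfrac12 .
\end{equation}

For $r>m'$ we have $\ell_r(\theta)=-\int(wq_r)'\theta\,ds$ with
$(wq_r)'\in L^2$. This gives the first inequality.

For the second, take $\varphi\in C_c^\infty(-1,1)$ with
$\int_0^1u^\alpha\varphi'(u)\,du\ne0$. If $H\ne\frac12$, we can and do take it
supported in $(0,1)$. Let $\theta_t=\tau^{-\alpha}\varphi((T-t)/\tau)$. By Lemma
\ref{fbm}, $\|\theta\|^2+4^{-j}\|\theta\|_\cH^2\lesssim\tau^{2H}$, and a change
of variable gives
\[
\ell_q(\theta)=-T^\alpha q(T)\int_0^1u^\alpha\varphi'(u)\,du+O(\tau).
\]
If $m'=2$, the function $\tau^{-\alpha}\varphi(t/\tau)$ obeys the same bound, and
the same formula with $-q(0)$ in place of $q(T)$. So each of the first $m'$
coordinate vectors is within $O(\tau)$ of a point $x$ with
$\tilde k_j(x)\lesssim\tau^{2H}$. Since $\tilde k_j(x)\lesssim|x|^2$ and
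$\tau\lesssim\tau^H$, the second inequality follows from the triangle inequality
for $\tilde k_j^{1/2}$.

If $H<\frac12$, then $|(wq_r)'(s)|\lesssim\min(s,T-s)^{-1/2-H}$. Separating the
two end intervals of length $\tau$ and using Lemma \ref{fbm}, we get
\[
|\ell_r(\theta)|\lesssim\tau^{1/2-H}\sup_t|\theta_t|+\tau^{-H}\|\theta\|
\lesssim\tau^{-H}\big(\|\theta\|+2^{-j}\|\theta\|_\cH\big).
\]
If $H=\frac12$, then $\ell_1(\theta)=\theta_T$ satisfies the same bound. This
completes the proof of \eqref{kest}.

For general $d$, the bounds \eqref{kest} hold with $x'$ of dimension $p'=m'd$
and $x''$ of dimension $p''=(m-m')d$. We have
$2^j\tau_j^{2H}=2^{j(1-2H)/(1+2H)}$, and consequently
\[
N_n(x)^2\asymp\omega_n|x'|^2+2^n|x''|^2,\qquad
\omega_n=\begin{cases}
2^{n(1-2H)/(1+2H)}&\text{if }H<\frac12,\\
(n+1)^{3/2}&\text{if }H=\frac12,\\
1&\text{if }H>\frac12 .
\end{cases}
\]
For $H>\frac12$, the lower bound in $x'$ comes from $N_n\ge N_0$. The $n$th term
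of \eqref{test} is therefore comparable to $2^{n(4-p'-2p'')/2}\omega_n^{-p'/2}$.
The series diverges exactly when
\[
\frac{p'}{1+2H}+p''\le2\quad(H<\tfrac12),\qquad
\frac{p'}2+p''<2\quad(H=\tfrac12),\qquad
\frac{p'}2+p''\le2\quad(H>\tfrac12).
\]
In the middle case, equality would force $p'\ge2$, and then
$\sum_n(n+1)^{-3p'/4}<\infty$.

By Corollary \ref{universal}, only $md\in\{3,4\}$ has to be examined. The values
of $(p',p'')$ are
\[
\begin{array}{c|ccccc}
(m,d)&(1,3)&(1,4)&(2,2)&(3,1)&(4,1)\\ \hline
H\ne1/2&(3,0)&(4,0)&(4,0)&(2,1)&(2,2)\\
H=1/2&(3,0)&(4,0)&(2,2)&(1,2)&(1,3)
\end{array}
\]
and the result follows from Theorem \ref{main}.
\end{proof}

Taking $m=1$, we obtain the critical dimension for the classical estimator of a
linear drift.

\begin{corollary}\label{line}
For $d$-dimensional fBm with drift in $\cH$, the line through the origin fitted
by maximum likelihood is admissible for the risk \eqref{risk} if and only if
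\[
d\le2\quad(0<H<\tfrac14),\qquad
d\le3\quad(\tfrac14\le H\le\tfrac12),\qquad
d\le4\quad(\tfrac12<H<1).
\]
\end{corollary}

As a second application, fix $0<s_1<\dots<s_m\le T$ and let $V$ consist of the
functions $\sum_r\cC(s_r,\cdot)\mu_r$, $\mu_r\in\R^d$. Then $\hth$ is the kriging
interpolant of $X_{s_1},\dots,X_{s_m}$; for $H=\frac12$ it is piecewise linear.
Competing estimators may still use the whole path. Here the dependence on $H$
goes in the opposite direction.

\begin{theorem}\label{kriging}
For $d$-dimensional fBm with drift in $\cH$, the kriging interpolant at $m$
distinct positive times is admissible for the risk \eqref{risk} if and only if
$md\le3$, or $md=4$ and $H<\frac12$.
\end{theorem}

\begin{proof}
We can take $\ell(\theta)=(\theta_{s_1},\dots,\theta_{s_m})$, with $p=md$. Then
$\tilde k_j(x)\asymp\tau_j|x|^2$. The lower bound is part i) of Lemma \ref{fbm},
and the upper bound follows from part ii), applied to bumps centered at the
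$s_r$. Since $2^j\tau_j=2^{j(2H-1)/(2H+1)}$, the $n$th term of \eqref{test} is
comparable to
\[
2^{(4-p)n/2},\qquad 2^{(4-p)n/2}(n+1)^{-3p/4},\qquad 4^{\,n(1-pH/(2H+1))}
\]
for $H<\frac12$, $H=\frac12$ and $H>\frac12$ respectively. The series diverges
exactly when $p\le4$, $p\le3$ and $p\le2+1/H$ respectively. In the last case
$3<2+1/H<4$.
\end{proof}

\begin{remark}
In finite dimension, and under a boundedness condition, Brown \cite{Brown}
proved that a generalized Bayes estimator is admissible exactly when the
Dirichlet form of its marginal measure is recurrent. For $\hth$ and the risk
\eqref{risk}, the corresponding form is
$\mathcal E(u)=\int\sum_i(\mathsf D_iu)^2d\nu$, with $\mathsf D_i$ as in
\eqref{Di}. Recurrence means that there are $u_n\in L^2(\nu)$ with
$0\le u_n\le1$, $u_n\to1$ locally in measure, and $\mathcal E(u_n)\to0$. In our
setting this does not imply admissibility.

Indeed, take the fitted line with $d=5$ and $H>\frac34$, which is inadmissible.
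By \eqref{kest}, $\tr A_j\lesssim\tau_j^{2H}$. In the notation of \eqref{zeta},
\[
\int|\zeta_n-z|^2d\gamma\lesssim\sum_{j<n}4^j\tau_j^{2H}\lesssim\tau_n^{-1}.
\]
Hence $u_n=\exp(-\tau_n|\zeta_n|^2/n)$ tends to $1$ locally in measure. Since
$\mathsf D_iu_n=0$ for $i\notin\mathcal I_n$, integration in $z$ gives
\[
\mathcal E(u_n)\lesssim(n/\tau_n)^{3/2}\tr A_n\lesssim n^{3/2}\tau_n^{2H-3/2}\to0 .
\]
\end{remark}

\end{document}
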